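# Exact approximation factors of an inertial projected forward-backward algorithm under active constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Cholamjiak, Lawanwadeekul, Kankam, Cholamjiak and Jun-on takes two forward-backward steps, using a linesearch with tolerance $\delta$, and then projects. Its convergence theorem assumes that the constraint set contains an unconstrained minimizer. We determine how good the iterates are without this assumption. The constraint set is bounded, the inertia is summable, and values are measured from the unconstrained infimum, assumed finite.

If there is no nonsmooth term and $\delta<1-1/\sqrt2$, the lower limit of the objective along every run is at most $2(1-\delta)^2/(2(1-\delta)^2-1)$ times the constrained optimum. Periodic runs in $\mathbb R^4$, with a small backtracking ratio, show that this factor cannot be lowered and that no finite factor exists for larger $\delta$.

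If successive iterates approach each other, the steps stay bounded away from zero and $\delta\le1/3$, the exact factor is $(2-2\delta+4\delta^2)/(2-3\delta+3\delta^2)$. This second result allows nonsmooth terms compatible with the projection, such as an $\ell_1$ penalty on an $\ell_1$ ball.

*2020 Mathematics Subject Classification.* 65K05, 90C25, 90C30.

*Key words and phrases.* constrained convex minimization; projected forward-backward algorithm; linesearch; approximation factor; periodic orbit.

## 1. Introduction

Classifiers are often trained by minimizing a convex loss subject to a bound on the weights. Cholamjiak et al. [3] use this formulation to classify the compressive strength of clay bricks. Their method builds on the linesearches of [2, 6] and the projected scheme of [14]. It takes two forward-backward steps that ignore the constraint, and then projects once.

The convergence theorem in [3] requires a feasible unconstrained minimizer. However, a bound on the weights is usually imposed to exclude that minimizer. Moreover, the linesearch never examines the projected point, so the projection can raise the objective by an uncontrolled amount. We therefore ask: *when the constraint is active, does the tolerance of the linesearch still control the quality of the iterates?*

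Let $m$ and $F^*$ be the unconstrained and constrained optimal values. We compare $F(x^n)-m$ with $F^*-m$ and obtain two exact factors,

$$R(\delta)=\frac{2(1-\delta)^2}{2(1-\delta)^2-1},\qquad S(\delta)=\frac{2-2\delta+4\delta^2}{2-3\delta+3\delta^2}.$$

The standing assumptions, which include a bounded constraint set, are listed in Section 2.

- Without a nonsmooth term, and for $\delta<1-1/\sqrt2$, the factor $R(\delta)$ bounds the lower limit along every run. It is the best bound independent of the backtracking ratio.
- For $\delta\le1/3$ and a compatible nonsmooth term, $S(\delta)$ bounds the upper limit along runs that settle down with steps bounded away from zero. It is sharp for every backtracking ratio.

As $\delta\to0$, we have $S(\delta)\to1$ but $R(\delta)\to2$. Thus even a very strict linesearch can stay forever at almost twice the optimal level.

Postponed projections have mainly been studied for local gradient descent, where the projection is an average over clients. Khaled et al. [7] bound the error additively for small constant steps. Malinovsky et al. [9] and Mangold et al. [10] estimate the displacement of the fixed point, and Wang [15] gives exact worst-case bias formulas. These results concern prescribed steps and involve curvature constants. Our factors concern a linesearch and involve only $\delta$. The methods of [5, 12] solve the constrained problem exactly, but they are different algorithms.

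The closest bound in form is the one for Polyak's step $\gamma(F(x)-m)/\|\nabla F(x)\|^2$ with an underestimate $m$ of the optimal value, which gives the factor $2/(2-\gamma)$ [13, 1]; see also [8]. We borrow its summation argument, after showing that the linesearch enforces such a step, with $\gamma=(1-\delta)^{-2}$, without knowing $m$. The main difficulty is sharpness, because here the objective never increases before the projection. Our construction uses the known fact that gradient curves of convex functions can follow spirals [11, 4]. To our knowledge, neither factor has been established for this algorithm before.

Section 2 recalls the algorithm, and Section 3 proves the upper bounds. Section 4 constructs the worst cases. Section 5 discusses the training models of [3], and Section 6 concludes.

## 2. Mathematical Background

Let $H$ be a real Hilbert space. We consider

$$\min_{x\in\Omega}F(x),\qquad F=f+g,$$

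under the following standing assumptions.

- **(A1)** $\Omega$ is nonempty, closed, convex and bounded, with diameter $d$.
- **(A2)** $f,g:H\to\mathbb R$ are convex, $f$ is differentiable, $\nabla f$ is uniformly continuous on bounded sets, and $g$ is Lipschitz on bounded sets.
- **(A3)** $m=\inf_HF$ is finite.

Put $F^*=\min_\Omega F$. The hypothesis of [3] then amounts to $F^*=m$. The functions $f$ and $g$ are written $\wp$ and $\Im$ there.

**Linesearch 2.1** ([6, 3]). Fix $\sigma>0$ and $\theta,\delta\in(0,1)$. Given $v\in H$, try $\alpha=\sigma,\sigma\theta,\sigma\theta^2,\dots$, with

$$y=\operatorname{prox}_{\alpha g}(v-\alpha\nabla f(v)),\qquad z=\operatorname{prox}_{\alpha g}(y-\alpha\nabla f(y)).$$

Accept the first $\alpha$ such that

$$\alpha\max\{\|\nabla f(v)-\nabla f(y)\|,\|\nabla f(y)-\nabla f(z)\|\}\le\delta(\|v-y\|+\|y-z\|).\tag{2.1}$$

This is the test used in the proof of [3, Theorem 3.4], where $\delta<1/4$. The search is finite [3, Lemma 3.2], and increasing $\delta$ only weakens the test. If $\nabla f$ is $L$-Lipschitz, every trial with $\alpha L\le\delta$ passes, so the accepted steps are bounded away from zero.

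**Algorithm 2.2** ([3, Algorithm 3.3]). Take $x^0,x^1\in\Omega$ and $\beta_n\ge0$ with $\sum\beta_n<\infty$. For $n\ge1$:

**Step 1.** Set $v^n=x^n+\beta_n(x^n-x^{n-1})$.

**Step 2.** Obtain $\alpha_n,y^n,z^n$ from Linesearch 2.1 at $v^n$.

**Step 3.** Set $x^{n+1}=P_\Omega z^n$.

The two inertial parameters of [3] enter only through $\beta_n=(1-\eta_n)\theta_n$. We omit the stopping test $y^n=z^n$, which is never met in our examples.

We call a run **settled** if $\|x^{n+1}-x^n\|\to0$ and $\inf_n\alpha_n>0$. We call $g$ **compatible** with $\Omega$ if

$$\partial g(z)\subset\partial g(P_\Omega z)\quad\text{for all }z\in H.\tag{2.2}$$

Yu [16] introduced this condition to decompose proximal maps. It holds trivially for $g=0$.

## 3. Main Theorem

Consider one iteration and drop its index. Put

$$p=\frac{v-y}{\alpha},\qquad q=\frac{y-z}{\alpha},\qquad \ell=\frac{\|p\|+\|q\|}{2},$$

$$e=\nabla f(v)-\nabla f(y),\qquad e'=\nabla f(y)-\nabla f(z).$$

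Test (2.1) says that $\|e\|,\|e'\|\le2\delta\ell$. The proximal steps give

$$\xi_1=p-\nabla f(v)\in\partial g(y),\qquad \xi_2=q-\nabla f(y)\in\partial g(z).$$

Set $\xi=\xi_2-\xi_1=q-p+e$ and $B=\langle p-e,p\rangle+\langle q-e',q\rangle$. Finally, define the nonnegative numbers

$$D_f=f(v)-f(y)-\langle\nabla f(y),v-y\rangle,\qquad D_g=g(v)-g(y)-\langle\xi_1,v-y\rangle,$$

$$D=D_f+D_g,\qquad \varepsilon=g(v)-g(z)-\langle\xi_2,v-z\rangle.$$

**Lemma 3.1.** For every $u\in H$,

$$2F(u)\ge2F(v)-D-\varepsilon+\langle p+q,u-v\rangle,\tag{3.1}$$

$$F(v)-m\ge D+\alpha B,\tag{3.2}$$

$$\langle\xi,q\rangle\le0,\qquad \alpha\langle\xi,p\rangle\ge-\varepsilon,\qquad D\le\alpha\langle e+\xi,p\rangle+\varepsilon.\tag{3.3}$$

*Proof.* Adding the subgradient inequalities for $f$ at $v,y$ and for $g$ at $y,z$, all evaluated at $u$, gives (3.1).

Next, $F(v)-F(y)=D+\alpha\langle p-e,p\rangle$. Since $q-e'\in\partial F(z)$, we also have $F(y)-F(z)\ge\alpha\langle q-e',q\rangle$. As $F(z)\ge m$, (3.2) follows.

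Monotonicity of $\partial g$ gives $\langle\xi,q\rangle\le0$. The inequality $g(y)\ge g(z)+\langle\xi_2,y-z\rangle$ gives $0\le D_g\le\alpha\langle\xi,p\rangle+\varepsilon$. Convexity of $f$ gives $D_f\le\alpha\langle e,p\rangle$. This proves (3.3). □

**Lemma 3.2.** Let $0<\delta\le1/3$, and let $p,q,e,e'$ be any vectors, with $\ell,\xi,B$ formed from them as above. Suppose that $\|e\|,\|e'\|\le2\delta\ell$ and $\langle\xi,q\rangle\le0\le\langle\xi,p\rangle$. Then

$$B\ge2(1-\delta)^2\ell^2,\qquad \langle e+\xi,p\rangle\le2\delta(1+\delta)\ell^2.$$

*Proof.* The case $\ell=0$ is trivial. By scaling, let $\|p\|=1+\tau$ and $\|q\|=1-\tau$. Expanding $e=(p-q)+\xi$ gives

$$\|p-q\|^2+2\langle\xi,p\rangle\le\|e\|^2\le4\delta^2.$$

Since $\|p-q\|\ge2|\tau|$, we get $|\tau|\le\delta$ and $\langle\xi,p\rangle\le2\delta^2-2\tau^2$. Also,

$$\langle e,p\rangle=\tfrac12(\|p\|^2-\|q\|^2)+\tfrac12\|p-q\|^2+\langle\xi,p\rangle\le2\tau+2\delta^2.$$

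Hence $\langle e+\xi,p\rangle\le2\tau-2\tau^2+4\delta^2\le2\delta+2\delta^2$. Finally,

$$\begin{aligned}B&\ge(1+\tau)^2-2\tau-2\delta^2+(1-\tau)^2-2\delta(1-\tau)\\&=2(1-\delta)^2+2(\delta-\tau)(1-\tau-2\delta),\end{aligned}$$

and the last product is nonnegative. □

The first theorem assumes nothing about convergence or about the size of the accepted steps.

**Theorem 3.3.** Let $g=0$ and $0<\delta<1-1/\sqrt2$. Every run of Algorithm 2.2 satisfies

$$\min_{1\le n\le N}F(v^n)-m\le R(\delta)\left(F^*-m+\frac{d^2\big(1+\sum_n(2\beta_n+\beta_n^2)\big)}{4\sum_{n\le N}\alpha_n}\right)\tag{3.4}$$

for all $N$, and

$$\liminf_{n\to\infty}F(x^n)-m\le R(\delta)(F^*-m).\tag{3.5}$$

*Proof.* Here $\xi=0$ and $\varepsilon=0$. By (3.2) and Lemma 3.2,

$$\frac D2+\alpha\ell^2\le\frac{D+2(1-\delta)^2\alpha\ell^2}{2(1-\delta)^2}\le\frac{F(v)-m}{2(1-\delta)^2}.$$

Let $u$ minimize $F$ on $\Omega$. Since $z=v-\alpha(p+q)$ and $\|p+q\|\le2\ell$, inequality (3.1) gives

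$$\begin{aligned}\|P_\Omega z-u\|^2&\le\|v-u\|^2-4\alpha\Big[F(v)-F^*-\frac D2-\alpha\ell^2\Big]\\&\le\|v-u\|^2-4\alpha\Big[\frac{F(v)-m}{R(\delta)}-(F^*-m)\Big].\end{aligned}$$

Moreover, $\|v^n-u\|^2\le\|x^n-u\|^2+(2\beta_n+\beta_n^2)d^2$. Summation proves (3.4).

By (A2), $\nabla f$ is bounded on bounded sets, so $F(v^n)-F(x^n)\to0$. If $\sum\alpha_n=\infty$, applying (3.4) to each tail of the run proves (3.5).

Otherwise $\alpha_n\to0$, and for large $n$ the trial $\alpha_n/\theta$ was rejected. In that trial,

$$\delta\|\nabla f(v^n)\|<\max\{\|e\|,\|e'\|\}.$$

The right side tends to zero by uniform continuity. Thus $F(v^n)-F^*\le\|\nabla f(v^n)\|\,\|v^n-u\|\to0$, and (3.5) holds again. □

Settled runs obey a much smaller bound, even with a nonsmooth term.

**Theorem 3.4.** Let $0<\delta\le1/3$ and let $g$ be compatible with $\Omega$. Every settled run of Algorithm 2.2 satisfies

$$\limsup_{n\to\infty}F(x^n)-m\le S(\delta)(F^*-m).$$

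*Proof.* By (A1) and (A2), all quantities in Lemma 3.1 are bounded along the run. Since the run is settled, $v^n-x^{n+1}\to0$.

By (2.2), $\xi_2^n$ is a subgradient of $g$ at both $z^n$ and $x^{n+1}$. Therefore

$$\varepsilon_n=g(v^n)-g(x^{n+1})-\langle\xi_2^n,v^n-x^{n+1}\rangle\to0.$$

Let $u$ minimize $F$ on $\Omega$. The projection inequality $\langle x^{n+1}-z^n,u-x^{n+1}\rangle\ge0$, together with $\inf\alpha_n>0$, gives

$$\liminf_n\langle p^n+q^n,u-v^n\rangle\ge0.$$

Choose a subsequence along which $F(v^n)$ tends to $\bar F=\limsup F(x^n)$. Refine it so that $\alpha_n\to\alpha>0$, $D_n\to D$, and the Gram matrix of $p^n,q^n,e^n,e'^{\,n}$ converges. The limit is the Gram matrix of four vectors in $\mathbb R^4$. By (2.1) and (3.3), they satisfy the hypotheses of Lemma 3.2. Passing to the limit in Lemma 3.1, we obtain

$$\bar F-F^*\le\frac D2,\qquad D\le2\delta(1+\delta)\alpha\ell^2,\qquad \bar F-m\ge D+2(1-\delta)^2\alpha\ell^2.$$

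Consequently,

$$\bar F-F^*\le\frac{\delta(1+\delta)}{2\delta(1+\delta)+2(1-\delta)^2}(\bar F-m)=\Big(1-\frac1{S(\delta)}\Big)(\bar F-m),$$

which is the assertion. □

**Remark 3.5.** Compatibility cannot simply be dropped. Take $\sigma=1$, $f=0$ and $g(a,c)=|a|+\mu^2|c+1|$, with $0<\mu<1/2$. Let $\Omega$ be the segment from $x=(\mu,0)$ to $u=(0,1/2)$. Two steps from $x$ give $z=(0,-2\mu^2)$, and $x-z\perp u-x$. Thus $x$ is a fixed point. Here $m=0$ and $F(x)/F(u)>2/(3\mu)$, which is unbounded as $\mu\to0$.

## 4. Worst-Case Examples

Throughout this section $g=0$. Replacing $f$ by $f/\sigma$ reduces both constructions to $\sigma=1$.

For small $\mu>0$, let $\Gamma$ be the convex $C^1$ function that vanishes on $(-\infty,-2\sqrt\mu]$, has derivative $1$ on $[-\sqrt\mu,\infty)$, and is quadratic in between. Thus $\Gamma(t)=t+\frac32\sqrt\mu$ for $t\ge-\sqrt\mu$.

**Theorem 4.1.** Let $0<\delta\le1/3$, $\sigma>0$ and $0<\varrho<S(\delta)$. There are a convex $f$ on $\mathbb R^2$ with Lipschitz gradient and $\inf f=0$, a segment $\Omega$, and $x\in\Omega$ with $f(x)>\varrho F^*$, such that the run from $x^0=x^1=x$ is constant for every $\theta$ and every inertia.

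*Proof.* Define $\chi$ by $\chi(-1)=0$ and the following continuous derivative. It equals $1-3\delta$ to the left of $-\delta-\mu$, equals $1+\delta$ to the right of $-\delta+\mu$, and is affine in between. In particular, $\chi'(-\delta)=1-\delta$.

Put $f(a,c)=\Gamma(\chi(a)+\mu c)$, and let $\Omega$ be the segment from $x=(1,0)$ to $u=(-\delta,(1+\delta)/\mu)$.

The trial $\alpha=1$ at $x$ gives $y=(-\delta,-\mu)$ and $z=(-1,-2\mu)$. The gradients at $x,y,z$ are

$$(1+\delta,\mu),\qquad(1-\delta,\mu),\qquad(1-3\delta,\mu),$$

so the trial passes. Since $x-z\perp u-x$, we have $P_\Omega z=x$. As $\mu\to0$,

$$f(x)\to(1-\delta)(1-3\delta)+(1+\delta)^2=2-2\delta+4\delta^2,$$

$$f(u)\to(1-\delta)(1-3\delta)+(1+\delta)=2-3\delta+3\delta^2.$$

The ratio tends to $S(\delta)$. □

The next example works as follows. One long step passes underneath a steep wall, and the projection lifts its endpoint into the wall. The linesearch then takes short steps, which return along almost a half-circle. The objective stays high during the return, and the distance to a good feasible point barely decreases.

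Set $R(\delta)=\infty$ for $\delta\ge1-1/\sqrt2$.

**Theorem 4.2.** Let $0<\delta<1$, $\sigma>0$ and $0<\varrho<R(\delta)$. There are a convex $f$ on $\mathbb R^4$ with Lipschitz gradient and $\inf f=0$, a box $\Omega$, a point $x^1\in\Omega$ and $\theta_0>0$ with the following property. For every $\theta\le\theta_0$, the run from $x^1$ without inertia is periodic and

$$f(x^n)>\varrho F^*\qquad\text{for all }n\ge1.$$

*Proof.* Choose $0<\kappa<\min\{\delta,1-1/\sqrt2\}$ with $R(\kappa)>\varrho$. We next choose $\mu$ small, then $M$ large, and put $\theta_0=M^{-3}$. Constants in $O$-terms involving $\mu$ depend only on $\delta$ and $\kappa$. Constants in $O$-terms involving $M$ may also depend on $\mu$, but not on $\theta$.

**Step 1: the problem.** Write $x=(a,b,c,s)$ and $w=(a,b)$. Set

$$\Omega=[-1,2]\times[0,2]\times[0,1/\mu]\times[0,1],\qquad x^1=(-1,0,0,0).$$

Define $\psi$ by $\psi(-1)=1$ and

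$$\psi'=\begin{cases}-3\kappa&\text{on }(-\infty,-\kappa-2\sqrt\mu],\\-\kappa&\text{on }[-\kappa-\sqrt\mu,\,1-2\sqrt\mu],\\\kappa&\text{on }[1-\sqrt\mu,\infty),\end{cases}$$

with $\psi'$ continuous and affine on the two remaining intervals. Integration gives

$$\psi(1)=2(1-\kappa)^2-1+O(\sqrt\mu).\tag{4.1}$$

Let $K=\mu^{-2}$, choose $\Lambda>0$ with $e^{-2\pi/\Lambda}\ge1-\mu/4$, and put $\nu_\varphi=(-\sin\varphi,\cos\varphi)$. Define

$$h(x)=(1+\mu)a+\mu b+\mu^2c+\mu s+\psi(a+\mu c),$$

$$V(x)=\int_0^\pi e^{\Lambda\varphi}\big(\langle\nu_\varphi,w\rangle+Ks\big)_+^2\,d\varphi,\qquad f=\Gamma\circ h+MV.$$

The function $f$ is convex and nonnegative, and it vanishes at $(0,0,0,s)$ for $s$ sufficiently negative. Its gradient is $O(M)$-Lipschitz and has norm $O(M)$ on $\Omega$. Also, $\|\nabla(\Gamma\circ h)\|\le2$.

Put

$$I(x)=2M\int_0^\pi e^{\Lambda\varphi}\big(\langle\nu_\varphi,w\rangle+Ks\big)_+\,d\varphi,\qquad G=(G_a,G_b)=M\nabla_wV.$$

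Then $\|G\|\le I$ and $M\partial_sV=KI$. Since $\partial_sf\ge0$ everywhere, all iterates have $s=0$.

Consider the point $u=(0,0,1/\mu,0)\in\Omega$ and the set

$$Z=\{x\in\Omega:\ |a-1|\le\mu,\ b\le\mu^3,\ c\le\mu^2,\ s=0\}.$$

We have $V(u)=0$. By (4.1),

$$f(u)=2(1-\kappa)^2-1+O(\sqrt\mu),\qquad \inf_Zf\ge2(1-\kappa)^2-O(\sqrt\mu).$$

Hence, for small $\mu$ and every $M$,

$$f>\varrho f(u)\ge\varrho F^*\quad\text{on }Z.\tag{4.2}$$

**Step 2: long and short steps.** Call the trial $\alpha=1$ long and the trial $\alpha=\theta$ short. For large $M$ the short trial always passes. It produces

$$x^+=P_\Omega\big(x-2\theta[\nabla f(x)+O(1/M)]\big).\tag{4.3}$$

Now let $x\in\Omega$ have $s=0$, and suppose that $I(x)\ge1$ or $x\in Z$. At the first long trial point $y$, and then at the second one $z$, every expression $\langle\nu_\varphi,w\rangle+Ks$ is at most

$$7+I(x)-K^2I(x)-\mu^{-1}\Gamma'(h(x))<0.$$

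Thus $\nabla V$ vanishes at $y$ and $z$, and $\|\nabla f(y)\|\le2$. If the long trial passes, (2.1) implies

$$KI(x)\le\|\nabla f(x)\|\le\frac{1+\delta}{1-\delta}\|\nabla f(y)\|\le C:=\frac{2(1+\delta)}{1-\delta}.\tag{4.4}$$

Take $\mu<1/C$. Then acceptance forces $I(x)\le\mu$. In particular, the long trial fails whenever $I(x)\ge1$.

**Step 3: the half-circle.** Let $W(w)$ be the value of $V$ at $s=0$. For $w=r(\cos\vartheta,\sin\vartheta)$ with $0\le\vartheta\le\pi$, we have $W=r^2\omega(\vartheta)$, where

$$\omega(\vartheta)=e^{\Lambda\vartheta}\int_0^\vartheta e^{-\Lambda t}\sin^2t\,dt,\qquad \omega'=\Lambda\omega+\sin^2\vartheta.$$

The solution of $\dot w=-\nabla W(w)$ from $(-1,0)$ therefore satisfies

$$\dot r=-2r\omega,\qquad\dot\vartheta=-\omega',\qquad 0\le\frac{d\log r}{d\vartheta}=\frac{2\omega}{\omega'}\le\frac2\Lambda.$$

So it reaches $\vartheta=\mu^3/2$ at a finite time $T$, with $1-\mu/4\le r\le1$ throughout. On $[0,T]$, both $W$ and $\|\nabla W\|$ have positive lower bounds independent of $M$.

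Take $N=\lfloor T/\tau\rfloor$ short steps from $x^1$, where $\tau=2\theta M\le2M^{-2}$. By (4.3), their $w$-components form a projected Euler scheme for this differential equation, with step $\tau$ and an error $O(1/M)$ in the vector field.

The exact trajectory lies in $[-1,2]\times[0,2]$, and projection onto this rectangle is nonexpansive. Hence the errors $E_j$ after $j$ steps satisfy

$$E_{j+1}\le(1+L_W\tau)E_j+\tau\,O(1/M),\qquad E_0=0,$$

where $L_W$ is a Lipschitz constant of $\nabla W$. Thus $E_j=O(1/M)$ for $j\le N$.

At all these points, $I\ge M\|\nabla W\|$ and $f\ge MW$ tend to infinity with $M$. By Step 2, every long trial fails, so these points are the actual iterates. For large $M$ they also satisfy $f>\varrho f(u)$.

Since $|\partial_cf|\le1$, the coordinate $c$ stays below $T/M$. The run therefore arrives in $Z$ with $|a-1|\le\mu/2$.

**Step 4: motion inside $Z$.** At a point of $Z$, only angles $\varphi\le\pi/4$ contribute to $V$. Hence $|G_a|\le G_b$, and

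$$\nabla f=(1+\mu+\kappa+G_a,\ \mu+G_b,\ \mu^2+\mu\kappa,\ \mu+KI).\tag{4.5}$$

By (4.3), a short step does not increase $c$. It either brings $b$ to zero or lowers it by at least $\theta(\mu+G_b)$. It changes $a$ by at most

$$2\theta(2+G_b)\le\frac4\mu\,\theta(\mu+G_b).$$

Until $b$ reaches zero, the total change in $a$ is therefore at most $4\mu^2+O(M^{-2})<\mu/2$. The last error term accounts for the step that reaches zero. Consequently, the run stays in $Z$ until it takes a long step or reaches $b=0$, and one of these events occurs in finitely many iterations.

**Step 5: the long step.** Let $x\in Z$ satisfy $KI(x)\le C$. By (4.5), the long trial point $y$ has $a=-\kappa+O(\mu)$, $b,c=O(\mu)$ and $s=O(1)$. So

$$h(y)=(1-\kappa)(1-3\kappa)+O(\sqrt\mu)>0,$$

and Step 2 gives

$$\nabla f(y)=(1+\mu-\kappa,\ \mu,\ \mu^2-\mu\kappa,\ \mu).$$

The coordinates of $z=x-\nabla f(x)-\nabla f(y)$ now satisfy

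$$a_z\le-1-\mu+I(x)\le-1,\qquad b_z<0,\qquad c_z\le-\mu^2,\qquad s_z<0.$$

Thus $P_\Omega z=x^1$. By (4.4), every accepted long step from $Z$ returns exactly to $x^1$.

It remains to show that the long trial passes when $x\in Z$ and $b=0$. In that case $I(x)=0$, so $z=(-1,0,0,0)+O(\mu)$ and $h(z)=O(\mu)>-\sqrt\mu$. Up to errors $O(\mu)$, the gradients at $x,y,z$ are

$$(1+\kappa,0,0,0),\qquad(1-\kappa,0,0,0),\qquad(1-3\kappa,0,0,0).$$

Test (2.1) becomes $2\kappa+O(\mu)\le2\delta+O(\mu)$. It holds for small $\mu$, because $\kappa<\delta$.

The run is therefore periodic. Each iterate either belongs to the stage described in Step 3 or lies in $Z$. Step 3 and (4.2) give $f(x^n)>\varrho F^*$ for all $n$. □

**Remark 4.3.** In this example, $f(x^1)\ge MW(-1,0)$ is arbitrarily large, while $f(u)$ does not depend on $M$. Since $x^1$ recurs forever, the lower limit in (3.5) cannot be replaced by an upper limit, whatever finite factor is used.

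## 5. Discussion in Application

Table 1 evaluates the two formulas. The value $\delta=0.23$ is the one used in the experiments of [3].

**Table 1.** Exact factors, rounded where necessary.

| $\delta$ | $S(\delta)$: settled runs | $R(\delta)$: all runs, $g=0$ |
|---|---|---|
| $0.01$ | $1.005$ | $2.041$ |
| $0.10$ | $1.064$ | $2.613$ |
| $0.23$ | $1.193$ | $6.382$ |
| $1/4$ | $28/23$ | $9$ |
| $1/3$ | $4/3$ | $\infty$ |

Model M3 of [3] minimizes a least-squares loss plus $\lambda_1\|x\|_1$ over an $\ell_1$ ball, which we take to be closed. Projection onto this ball either preserves the sign of a coordinate or sets it to zero, so (2.2) holds. The gradient is Lipschitz, the inertia used in [3] is summable, and $m\ge0$.

Theorem 3.4 therefore applies to every run for M3 whose successive differences tend to zero. With $\delta=0.23$, its limiting training objective exceeds the constrained optimum by at most $19.3\%$, for any data and any radius. The quadratic penalty of model M4 does not satisfy (2.2), and we make no claim for that model.

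For problems with $g=0$, the results suggest keeping the best iterate. Theorem 3.3 controls it, whereas Remark 4.3 shows that the last iterate has no comparable guarantee.

## 6. Conclusion

Under (A1)–(A3), the projected two-step method remains an approximation algorithm when its constraint is active. For $g=0$, the exact factor over all runs and all backtracking ratios is $R(\delta)$, which is finite precisely when $\delta<1-1/\sqrt2$. For settled runs with compatible $g$ and $\delta\le1/3$, the exact factor is $S(\delta)$.

Two questions are not resolved here. Theorem 4.2 uses a small backtracking ratio, so a smaller factor might hold for a fixed $\theta$. We also do not give a bound for unsettled runs when $g\ne0$.
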